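# Block-Bootstrap Alpha Tests in Conditional Time-Varying Factor Models with Arbitrarily Many Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the block-bootstrap sum-type test of average alphas behaves when the number of assets is unrestricted. We show that the bootstrap distribution is, to first order, the null distribution shifted and convolved with an independent normal variable. Under positive serial dependence, the bootstrap is inconsistent once the effective number of assets reaches $T^{2/3}$, where $T$ is the sample size. Its two errors, however, act in opposite directions. If the block length $\ell$ and the sieve dimension $L$ satisfy $T^{1/3}\ll\ell\ll T/L^2$, bootstrap critical values control the size at all levels up to 10%, for every number of assets and every cross-sectional covariance. Neither end of this range can be relaxed. The block length that minimizes mean squared error lies on its lower edge. There, under weak cross-sectional and positive serial dependence, the worst-case limiting size of a 5% test is 6.9%, whatever the model parameters.

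## 1 Introduction

In the pricing theory of Sharpe (1964) and Lintner (1965), a correct factor model leaves no alpha. Gibbons et al. (1989) gave the classical test of this restriction for a few assets. Fan et al. (2015) and Pesaran and Yamagata (2024), among others, extended the analysis to large cross sections. Ma et al. (2020) allowed alphas and loadings to move over time and tested whether the time-averaged alphas vanish. Ma et al. (2024a) added a test for sparse alternatives.

Serial dependence complicates sum-type tests because a small centering error is repeated across all assets. For mean vectors, Ayyala et al. (2017), Wang and Shao (2020), Zhang et al. (2025) and Hu et al. (2025) construct statistics that remove this error explicitly. Ma et al. (2024b) do so for constant loadings. For time-varying coefficients, Feng, Ma and Wang (2026), henceforth FMW, take both the centering and the scale from a circular block bootstrap of the projected scores.

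The theory of FMW requires the effective number of assets to be much smaller than $T$, but their simulations use up to 500 assets with $T=200$. A block bootstrap underestimates the long-run variance of a positively correlated series, so one expects more false rejections as assets are added. Their tables show the opposite. In all 24 pairs of designs that differ only in $N$, the size of the sum-type test falls when $N$ doubles. We ask why this happens, and whether it continues however large $N$ becomes.

Existing theory for bootstrapping Euclidean norms mainly concerns consistency. For independent sub-Gaussian vectors with identity covariance, Fang and Koike (2024) prove it when the dimension is of smaller order than the sample size. They also show that this restriction is needed for a wild-bootstrap approximation. Pouzo (2015) and Xu et al. (2019) give related results. Resampling is known to be conservative in other settings (Efron and Stein, 1981; Spokoiny and Zhilova, 2015; El Karoui and Purdom, 2018). We know of no earlier result that gives the size of a block bootstrap for this statistic after consistency has failed.

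We make three contributions. First, we find the bootstrap distribution in every dimension. The errors may be nonlinear and strongly correlated across assets, since only their Euclidean norm is restricted. Second, we identify the block lengths that control the size uniformly over dimensions and covariances. This addresses the block-length problem left open by FMW. Third, we obtain explicit size and power functions. They give the worst-case size at the usual block length and the power lost to conservativeness.

Section 2 describes the tests, and Section 3 states the theory. Section 4 evaluates the limiting sizes. Section 5 concludes, and Section 6 contains the proofs.

## 2 Test procedures

Excess returns follow
$$R_{it}=\alpha_i(t/T)+\beta_i(t/T)^\top f_t+e_{it},\qquad i\le N,\quad t\le T,$$
where $f_t\in\mathbb R^d$ is observed and $d$ is fixed. With $\delta_i=T^{-1}\sum_t\alpha_i(t/T)$, the null hypothesis is $H_0:\delta=0$.

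Let $B(u)\in\mathbb R^L$ be the normalized B-spline basis of fixed order $q\ge2$ with equally spaced knots, and let $\tilde B(u)=B(u)-T^{-1}\sum_tB(t/T)$. Let $\mathbf Z$ have rows $(\tilde B(t/T)^\top,f_{t1}B(t/T)^\top,\dots,f_{td}B(t/T)^\top)$, and let $\mathbf M_Z$ project onto the orthogonal complement of its columns. Writing $\mathbf R$ for the $T\times N$ return matrix, set
$$\eta=\frac{T\,\mathbf M_Z\mathbf 1}{\mathbf 1^\top\mathbf M_Z\mathbf 1},\qquad \hat\delta=T^{-1}\mathbf R^\top\eta,\qquad S=T\|\hat\delta\|^2 .$$

### 2.1 Sum-type test

Let $\hat e_t^\top$ be row $t$ of $\mathbf M_Z\mathbf R$. The centered scores are $\tilde X_t=\hat e_t\eta_t-\hat\delta$, and their circular block sums are
$$U_j=\ell^{-1/2}\sum_{t=j}^{j+\ell-1}\tilde X_t,\qquad j=1,\dots,T,$$
with indices taken modulo $T$. Put $k=\lfloor T/\ell\rfloor$, draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,T\}$, and define
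$$S^*=\Big\|k^{-1/2}\sum_{a=1}^kU_{I_a}\Big\|^2,\qquad Q=\frac{S-\mathbb E^*S^*}{(\operatorname{Var}^*S^*)^{1/2}} .$$
Starred moments are conditional on the data. When $\ell$ divides $T$, $Q$ is the statistic $Q_{\rm DSUM}$ of FMW. At level $\gamma<1/2$, the *DSUM test* rejects if $Q>z$, where $z=\Phi^{-1}(1-\gamma)$.

### 2.2 Quantile test

A normal critical value is unsuitable when a few directions dominate the covariance. We therefore also study the *quantile test*, which rejects if $S$ exceeds the conditional $(1-\gamma)$-quantile $c^*$ of $S^*$.

## 3 Theoretical Results

### 3.1 Assumptions

Limits are taken as $T\to\infty$. The sequence $N=N_T\ge1$ is arbitrary, and the error law may change with $T$. Constants do not depend on $N$ or $T$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|w\|_{L^p}=(\mathbb E\|w\|^p)^{1/p}$.

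We measure dependence by coupling, as in Wu (2005) and Hörmann and Kokoszka (2010). Let $w_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. $\varepsilon_t$. Obtain $w_0^{[m]}$ by replacing $\varepsilon_{-m},\varepsilon_{-m-1},\dots$ with independent copies. Write $w\in\mathcal D(p,c)$ if
$$\|w_0\|_{L^p}\le c,\qquad \|w_0-w_0^{[m]}\|_{L^p}\le cm^{-4}\quad(m\ge1).$$

**Assumption 3.1 (Factors).** The factor process has a fixed law, belongs to $\mathcal D(8,C)$, and has mean $\mu_f$ and nonsingular covariance $\Sigma_f$.

Define the population weights and scores by
$$\check\eta_t=1-\mu_f^\top\Sigma_f^{-1}(f_t-\mu_f),\qquad X_t=e_t\check\eta_t,$$
and let $\Gamma_h=\mathbb EX_0X_h^\top$ and $\Omega=\sum_h\Gamma_h$.

**Assumption 3.2 (Errors).** The process $e_t$ is centered and driven by innovations independent of those of the factors. Moreover, $\operatorname{tr}\Omega>0$ and $e\in\mathcal D(8,C\sqrt{\operatorname{tr}\Omega})$.

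**Assumption 3.3 (Smooth coefficient functions).** The paths $(\alpha_i,\beta_i^\top)^\top$ have spline approximations whose errors $a_i(t)$ at the points $t/T$ satisfy $\sum_{i,t}\|a_i(t)\|^2=o(\operatorname{tr}\Omega)$.

**Assumption 3.4 (Growth rates).** $L=o(\ell)$ and $\ell L=o(T)$.

**Remark 3.1.** Assumption 3.2 covers the errors $e_t=\Sigma^{1/2}\sum_jb_jz_{t-j}$ of FMW, with any nonzero $\Sigma$. It also permits latent factors, common stochastic volatility and asset-specific dynamics. Assumption 3.1 uses coupling where FMW use strong mixing. Assumption 3.3 holds if the paths lie in a common Hölder ball of order $r\le q$, $\operatorname{tr}\Omega\ge cN$, and $L^{2r}/T\to\infty$.

Both tests are scale invariant, so from now on **we normalize $\operatorname{tr}\Omega=1$**. Define
$$s=\|\Omega\|_F,\qquad N_e=s^{-2},\qquad \vartheta=\sum_h|h|\operatorname{tr}\Gamma_h,\qquad \Omega_\ell=\sum_{|h|<\ell}\Big(1-\frac{|h|}\ell\Big)\Gamma_h,$$
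$$\epsilon=\sqrt{\ell/T},\qquad \rho=s+\epsilon+\frac1\ell+\frac{\ell L}T .$$
Here $N_e$ is the effective number of assets, and positive serial dependence means $\vartheta>0$. Write $A\simeq A'$ if the bounded-Lipschitz distance between the laws of $A/\rho$ and $A'/\rho$ tends to zero. For $S^*$ we use the conditional law and convergence in probability.

### 3.2 Main results

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold and $T\|\delta\|^2=O(\rho)$. Let $G\sim N(0,\Omega)$, $G_\ell\sim N(0,\Omega_\ell)$ and $\zeta\sim N(0,1)$ be independent. Then*
$$S^*\simeq\|G_\ell\|^2-\frac{\ell L}T+\sqrt{\frac{4\ell}{3T}}\,\zeta,\tag{1}$$
$$\mathbb E^*S^*=1-\frac\vartheta\ell-\frac{\ell L}T+o_p(\rho),\qquad \operatorname{Var}^*S^*=2\|\Omega_\ell\|_F^2+\frac{4\ell}{3T}+o_p(\rho^2).\tag{2}$$
*If $H_0$ holds, or if $\|\Omega\|_{\rm op}=o(\rho)$, then also*
$$S-T\|\delta\|^2\simeq\|G\|^2.\tag{3}$$

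The terms $-\vartheta/\ell$ and $4\ell/(3T)$ are the familiar bias and variance of the scalar block variance estimator (Künsch, 1989; Politis and White, 2004). In high dimension, that variance reappears as excess spread within the bootstrap distribution itself. The term $-\ell L/T$ is the effect of the sieve, and it does not depend on $d$.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 and $H_0$ hold, and*
$$T^{1/3}\ll\ell\ll T/L^2.\tag{4}$$
*Then, for every $0<\gamma\le0.1$,*
$$\limsup_{T\to\infty}\,\mathbb P(S>c^*)\le\gamma .$$
*The probability tends to $\gamma$ if $N_e\ell/T\to0$, and to $0$ if $N_e\ell/T\to\infty$.*

The theorem applies along every sequence of models, so the size bound is uniform over dimensions and covariance matrices. Condition (4) implies Assumption 3.4. It can be met exactly when $L=o(T^{1/3})$, and then
$$\ell=\lceil\sqrt{T/L}\,\rceil$$
always meets it. Such an $L$ is compatible with Remark 3.1 whenever $r>3/2$, the smoothness assumed by FMW.

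For explicit formulas we impose weak cross-sectional dependence:
$$\|\Omega\|_{\rm op}=o(s),\qquad \|\Omega_\ell-\Omega\|_F=o(\rho).\tag{5}$$
The second condition is automatic under (4). It also holds if $\sum_h|h|\|\Gamma_h\|_F=O(s)$, as for the errors of FMW. Put
$$\lambda_T=\frac{2\ell N_e}{3T},\qquad b_T=\frac{\sqrt3}2\Big(\vartheta\sqrt{\frac T{\ell^3}}+L\sqrt{\frac\ell T}\Big),\qquad \sigma^2=\frac2{N_e}+\frac{4\ell}{3T}.$$
Thus $\lambda_T$ is the relative excess variance, and $b_T$ is the centering error divided by the excess standard deviation. Note that $b_T$ does not involve $N_e$.

**Theorem 3.3.** *Suppose Assumptions 3.1–3.4 and (5) hold.*

*(i) Let $T/\ell^3+\ell L^2/T=O(1)$, $b_T\to b$, $\lambda_T\to\lambda\in[0,\infty]$ and $T\|\delta\|^2/\sigma\to\omega<\infty$. If $\lambda<\infty$, then*
$$Q\xrightarrow{d}N\Big(\omega+b\sqrt{\tfrac\lambda{1+\lambda}},\ \tfrac1{1+\lambda}\Big),$$
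*and the rejection probability of each test tends to*
$$1-\Phi\big((z-\omega)\sqrt{1+\lambda}-b\sqrt\lambda\big).\tag{6}$$
*If $\lambda=\infty$, then $Q\to\omega+b$ in probability. Each rejection probability then tends to $0$ if $\omega+b<z$, and to $1$ if $\omega+b>z$.*

*(ii) If $H_0$ holds, $\liminf\vartheta>0$, $\liminf\lambda_T>0$ and $b_T\to\infty$, both tests reject with probability tending to one.*

Under (4) we have $b=0$, so DSUM also controls its size for every $N$ under (5). The price appears in $\sigma$. Once $N_e\gg T/\ell$, the tests have a sharp detection threshold at $T\|\delta\|^2=z\sqrt{4\ell/(3T)}$, and additional assets no longer lower it.

The block length that minimizes the mean squared error of a circular-bootstrap variance estimator is $(3\vartheta^2T/2)^{1/3}$ (Politis and White, 2004; Patton et al., 2009). We denote this length, evaluated at the pooled $\vartheta$ above, by $\ell_{\rm MSE}$.

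**Corollary 3.1.** *In Theorem 3.3(i) under $H_0$, the supremum over $\lambda$ of the limiting size is*
$$\gamma\ \text{ if }b\le0,\qquad 1-\Phi\big(\sqrt{z^2-b^2}\big)\ \text{ if }0<b<z,\qquad 1\ \text{ if }b>z.$$
*If $\vartheta$ has a positive limit and $\ell/\ell_{\rm MSE}\to c\in(0,\infty)$, then $b=(2c^3)^{-1/2}$.*

At $c=1$ and $\gamma=0.05$, the worst-case size is $1-\Phi(\sqrt{z^2-1/2})=6.9\%$. Replacing the critical value $1.645$ by $\sqrt{z^2+1/2}=1.790$ makes it exactly 5%. A similar adjustment, based on a universal ratio of bias to standard deviation, was proposed for kernel regression by Armstrong and Kolesár (2020).

**Corollary 3.2.** *Let Assumptions 3.1–3.4 and $H_0$ hold.*

*(i) Suppose the errors of different assets are independent copies of a fixed process with $\vartheta>0$. If (4) fails, there is a sequence $N_T$ for which the size of each test has limit superior greater than $\gamma$.*

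*(ii) Suppose $\liminf\vartheta>0$ and $\|\Omega_\ell-\Omega\|_F=o(\rho)$. The bootstrap moments are consistent, meaning that $\mathbb E^*S^*=1+o_p(s)$ and $\operatorname{Var}^*S^*=2s^2\{1+o_p(1)\}$, if and only if $\rho/s\to1$. This requires $N_e=o(T^{2/3})$. For $\ell\asymp T^{1/3}$, that condition is also sufficient.*

**Remark 3.2.** The conclusion $Q\xrightarrow{d}N(0,1)$ in Theorem 3.1 of FMW needs the additional condition $N_e\ell/T\to0$. For example, take $\Sigma=I_N$, $r=10$, $N\sim T^{0.8}$, $L\sim T^{0.1}$ and $\ell\sim T^{0.42}$. Their rate conditions hold, but $b=0$ and $\lambda=\infty$, so $Q\to0$ in probability. The test remains valid there because it is conservative.

## 4 Numerical illustration

Table 1 evaluates (6) under $H_0$. Its entries are limits, not simulation results.

**Table 1.** Limiting sizes (%) at nominal level 5%, for $\vartheta>0$.

| Block length | $b$ | $\lambda=0$ | $\lambda=1/4$ | $\lambda=1$ | $\lambda=4$ | Worst case |
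|---|---|---|---|---|---|---|
| Satisfying (4) | 0 | 5.0 | 3.3 | 1.0 | 0.0 | 5.0 |
| $1.5\,\ell_{\rm MSE}$ | 0.385 | 5.0 | 5.0 | 2.6 | 0.2 | 5.5 |
| $\ell_{\rm MSE}$ | 0.707 | 5.0 | 6.9 | 5.3 | 1.2 | 6.9 |
| $0.75\,\ell_{\rm MSE}$ | 1.089 | 5.0 | 9.8 | 10.8 | 6.7 | 10.9 |
| $0.5\,\ell_{\rm MSE}$ | 2 | 5.0 | 20.1 | 37.2 | 62.6 | 100 |

For $0<b<z$, the size peaks at $\lambda=b^2/(z^2-b^2)$ and then decreases to zero. FMW use 1.5 times a median of estimated MSE-optimal lengths. Their reported sizes never exceed 7.1% and always fall with $N$, which agrees with this pattern. The comparison is only qualitative, since their block lengths are data dependent and are not large relative to $L$.

## 5 Discussion

The block bootstrap can control the size of the sum-type test far beyond the dimensions in which it is consistent. Long blocks produce enough excess spread to cover the truncation bias. Blocks that are too long let the sieve bias dominate. The choice $\ell=\lceil\sqrt{T/L}\,\rceil$ avoids both failures and requires no estimate of the dependence.

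Our results concern deterministic block lengths and errors independent of the factors. They do not cover the max-type or Cauchy combination tests. We also make no claim of optimal power when $N_e\gg T/\ell$, where the tests are conservative.

## 6 Appendix

We repeatedly use
$$T^{-1/3}\le\epsilon+1/\ell\le\rho\le C,\qquad \epsilon\to0,\qquad L^2=o(T),\qquad L/T=o(\epsilon^2).$$
We also use standard properties of B-splines (de Boor, 2001). They are nonnegative and sum to one, and $\|B(u)-B(u')\|\le CL|u-u'|$. The matrix $\mathbf B$ with rows $B(t/T)^\top$ satisfies $\mathbf B^\top\mathbf B\succeq c(T/L)I$.

Put $x_t=(1,f_t^\top)^\top$, so that $\mathbb E\check\eta_tx_t=(1,0,\dots,0)^\top$. By independence, $X\in\mathcal D(8,C)$. Products of two entries of $(x_t,\check\eta_t)$ belong to $\mathcal D(4,C)$.

### 6.1 Auxiliary lemmas

For a centered process $w$, let $w_t^{(m)}=\mathbb E(w_t\mid\varepsilon_t,\dots,\varepsilon_{t-m+1})$. By Jensen's inequality, $w\in\mathcal D(p,C)$ implies $w^{(m)}\in\mathcal D(p,C)$ and $\|w_t-w_t^{(m)}\|_{L^p}\le Cm^{-4}$.

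**Lemma 6.1.** *Let $w\in\mathcal D(p,C)$ be centered, with $p\ge4$. For deterministic weights, the following bounds hold with constants independent of the dimension.*

*(i) $\|\sum_tv_tw_t\|_{L^p}\le C\|v\|$ and $\|\sum_tv_t(w_t-w_t^{(m)})\|_{L^p}\le Cm^{-3}\|v\|$.*

*(ii) $\|\mathbb Ew_0w_h^\top\|_*\le C(1+|h|)^{-4}$.*

*(iii) Let $y_a=\sum_tv_{at}w_t$ and $C_{ab}=\mathbb Ey_ay_b^\top$. Then*
$$\mathbb E\langle y_1,y_2\rangle\langle y_3,y_4\rangle=\operatorname{tr}C_{12}\operatorname{tr}C_{34}+\langle C_{13},C_{24}\rangle+\langle C_{14},C_{23}\rangle+O\Big(\prod_a\|v_a\|_4\Big).$$
*In particular, $\operatorname{Var}\langle y_1,y_2\rangle\le2\|C_{11}\|_F\|C_{22}\|_F+C\|v_1\|_4^2\|v_2\|_4^2$.*

*(iv) For any matrix $P$, the sum $\Psi=\sum_{t,t'}P_{tt'}w_tw_{t'}^\top$ satisfies $\operatorname{Var}(\operatorname{tr}\Psi)+\mathbb E\|\Psi-\mathbb E\Psi\|_F^2\le C\|P\|_F^2$.*

*Proof.* For fixed $j\ge0$, the variables $w_t^{(j+1)}-w_t^{(j)}$ are reverse martingale differences in $t$, with $L^p$ norm at most $C(1+j)^{-4}$. Burkholder's inequality holds in Hilbert space with a constant depending only on $p$ (Burkholder, 1988). It bounds their weighted sum by $C(1+j)^{-4}\|v\|$ in $L^p$. Summing over $j$ gives (i). For $h\ge1$, part (ii) follows from $\mathbb Ew_0w_h^\top=\mathbb Ew_0(w_h-w_h^{(h)})^\top$.

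For (iii), define
$$\kappa(t_1,\dots,t_4)=\sum_{i,j}\operatorname{cum}(w_{t_1,i},w_{t_2,i},w_{t_3,j},w_{t_4,j}).$$
This is multilinear in the four vectors and is bounded by four times the product of their $L^4$ norms. Let $g\ge1$ be the largest gap between consecutive ordered dates. Replacing each vector after that gap by its version $w^{(g)}$ creates two independent groups, so the cumulant vanishes. Hence $|\kappa|\le Cg^{-4}$. For fixed $t_1$, there are $O(g^2)$ configurations with largest gap $g$. Thus $\sum_{t_2,t_3,t_4}|\kappa|\le C$.

Hölder's inequality now bounds the remainder in (iii). The variance bound uses $\|C_{12}\|_F^2\le\|C_{11}\|_F\|C_{22}\|_F$.

For (iv), expand each quantity as a sum weighted by $P_{t_1t_2}P_{t_3t_4}$. The other factor is bounded by a cumulant plus two products of the bounds in (ii), each linking $\{t_1,t_2\}$ to $\{t_3,t_4\}$. Fix the lags and apply Cauchy–Schwarz to the entries of $P$. The remaining sums over lags converge. ∎

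Let $I$ and $I'$ be intervals of length $n$ whose starting points differ by $j$. The number of pairs in $I\times I'$ at lag $h$ differs from $(n-|j|)_+$ by at most $|h|$. Parts (i) and (ii) therefore give
$$\Big\|n^{-1}\mathbb E\sum_{t\in I}\sum_{t'\in I'}X_t^{(m)}X_{t'}^{(m)\top}-\Big(1-\frac{|j|}n\Big)_+\Omega\Big\|_*\le C(n^{-1}+m^{-3}).\tag{7}$$
This includes $m=\infty$, where $X^{(m)}=X$. In particular, $\|\Omega_\ell-\Omega\|_*=O(1/\ell)$.

Below, $G_\Lambda$ denotes a $N(0,\Lambda)$ vector. The first part of the next lemma uses Lindeberg replacement, as in Xu et al. (2019), but at the scale $\rho$.

**Lemma 6.2.** *(i) Let $y_1,\dots,y_n$ be i.i.d. centered vectors with covariance $\Lambda$. Suppose $\mathbb E\|y_1\|^8=O(1)$, $\|\Lambda\|_F=O(\rho)$, $n\rho^{4/3}\to\infty$ and $\operatorname{Var}\|y_1\|^2=o(n\rho^2)$. Then $\|n^{-1/2}\sum_ay_a\|^2\simeq\|G_\Lambda\|^2$.*

*(ii) Suppose $\|\Lambda_1\|_F+\|\Lambda_2\|_F=O(\rho)$, $\|\Lambda_1-\Lambda_2\|_{\rm op}=o(\rho)$ and $2\|\Lambda_1\|_F^2=2\|\Lambda_2\|_F^2+v+o(\rho^2)$, with $v\ge0$. Then*
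$$\|G_{\Lambda_1}\|^2-\operatorname{tr}\Lambda_1\simeq\|G_{\Lambda_2}\|^2-\operatorname{tr}\Lambda_2+\sqrt v\,\zeta .$$

*Proof.* (i) The diagonal term $n^{-1}\sum_a\|y_a\|^2$ equals $\operatorname{tr}\Lambda+o_p(\rho)$, and so does its Gaussian counterpart. In $n^{-1}\sum_{a\ne b}\langle y_a,y_b\rangle$, replace the vectors one at a time by Gaussian ones. The sum is affine in the vector being replaced. For a test function with three bounded derivatives, each replacement therefore costs at most
$$C\rho^{-3}n^{-3/2}\max\mathbb E|\langle y,n^{-1/2}Y\rangle|^3 .$$
Here $Y$ is the sum of the other vectors, and the maximum is over the original and Gaussian laws of $y$.

The inner product has second moment at most $C\rho^2$. Its fourth moment is at most
$$3\mathbb E(y^\top\Lambda y)^2+n^{-1}\max\mathbb E\langle y,y'\rangle^4,$$
where $y'$ is any one of the other vectors. Apply $\mathbb EA^2\le(\mathbb EA)^{2/3}(\mathbb EA^4)^{1/3}$ to $A=y^\top\Lambda y$ and to $A=\langle y,y'\rangle^2$. Both have mean $\|\Lambda\|_F^2$, so
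$$\mathbb E(y^\top\Lambda y)^2\le C\rho^{8/3},\qquad \mathbb E\langle y,y'\rangle^4\le C\rho^{4/3}.\tag{8}$$
By Cauchy–Schwarz, the total cost is at most $C\{(n\rho^{4/3})^{-1/2}+(n\rho^{4/3})^{-1}\}\to0$. Smoothing extends this to bounded Lipschitz functions.

(ii) The $p$th cumulant of $\|G_\Lambda\|^2$ is $2^{p-1}(p-1)!\operatorname{tr}\Lambda^p$. For $p\ge3$, telescoping gives
$$|\operatorname{tr}\Lambda_1^p-\operatorname{tr}\Lambda_2^p|\le p\|\Lambda_1-\Lambda_2\|_{\rm op}\max_a\|\Lambda_a\|_F^{p-1}=o(\rho^p).$$
After division by $\rho$, all cumulants of the two sides agree asymptotically and are bounded by $C^pp!$. Their subsequential limit laws therefore coincide. ∎

Let $\mathbf P$ project onto the columns of $\mathbf B$. Let $\mathbf J$ have columns $\iota_j$, equal to $\ell^{-1/2}$ on the $j$th circular block and zero elsewhere. Its rows and columns have norm one, and $\|\mathbf J\|_{\rm op}=\sqrt\ell$. Let $\mathbf X$ have rows $X_t^\top$, and put
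$$\xi=T^{-1/2}\sum_tX_t,\qquad Y_j=\mathbf X^\top(I-\mathbf P)\iota_j .$$
The next lemma shows that the sieve regression acts on the scores as a deterministic detrending.

**Lemma 6.3.** *Under the conditions of Theorem 3.1,*
$$\|\sqrt T(\hat\delta-\delta)-\xi\|=o_p(\epsilon),\qquad \sum_j\|U_j-Y_j\|^2=o_p(\ell),\qquad \sum_j\|U_j-Y_j\|^4=o_p(T).$$

*Proof.* **The weights.** Let $\mathbf Z_+$ have rows $(B(t/T)\otimes x_t)^\top$, and let $\Pi$ project onto its columns. These span the same space as $\mathbf 1$ and the columns of $\mathbf Z$. We have $\mathbb E\mathbf Z_+^\top\mathbf Z_+\succeq c(T/L)I$. By Lemma 6.1(i), the deviation from this mean is $O_p(\sqrt T)=o_p(T/L)$ in Frobenius norm. We may therefore work on the event $\mathbf Z_+^\top\mathbf Z_+\succeq c(T/L)I$, with a smaller $c$. On this event,
$$\mathbf M_Z=I-\Pi+\eta\eta^\top/\|\eta\|^2,\qquad \|\eta\|^2\ge T.$$

Both $\eta$ and $\check\eta$ lie in the range of $\Pi$. The identities $\mathbf Z^\top\eta=0$ and $\mathbf 1^\top\eta=T$ give $\mathbf Z_+^\top\eta=\mathbb E\mathbf Z_+^\top\check\eta$. Hence
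$$\|\eta-\check\eta\|^2\le C(L/T)\|\mathbf Z_+^\top\check\eta-\mathbb E\mathbf Z_+^\top\check\eta\|^2=O_p(L).\tag{9}$$

**The estimator.** Shift the spline approximation of each $\alpha_i$ so that its errors sum to zero over $t$. This preserves Assumption 3.3. Then $\mathbf R$ equals $\mathbf 1\delta^\top+\mathbf A+\mathbf E$ plus a matrix with columns in the span of $\mathbf Z$, where $A_{ti}=a_i(t)^\top x_t$ and $\mathbf E$ contains the errors.

Write $D=\operatorname{diag}(\eta)$ and $\check D=\operatorname{diag}(\check\eta)$. Taking second moments gives $\|\mathbf A\|_F+\|\check D\mathbf A\|_F=o_p(1)$. The vector $\mathbf A^\top\check\eta$ has mean zero, so it is $o_p(1)$ by Lemma 6.1(i). Now
$$\sqrt T(\hat\delta-\delta)-\xi=T^{-1/2}\{(\mathbf E+\mathbf A)^\top(\eta-\check\eta)+\mathbf A^\top\check\eta\}.$$
Conditioning on the factors and using (9) bounds this by $O_p(\sqrt{L/T})=o_p(\epsilon)$.

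**The block sums.** Let $\mathbf M_1=I-\mathbf 1\mathbf 1^\top/T$. The $U_j^\top$ are the rows of $\mathbf J^\top\mathbf M_1D\mathbf M_Z\mathbf R$. We claim that
$$\mathbf F:=\mathbf J^\top\{\mathbf M_1D\mathbf M_Z-(I-\mathbf P)\check D\}\quad\text{satisfies}\quad\|\mathbf F\|_F^2=O_p(L).\tag{10}$$
We have $\eta^\top(I-\Pi)=0$. Also, the columns of $\check D\mathbf B$ lie in the range of $\Pi$, so $\mathbf P\check D=\mathbf P\check D\Pi$. Consequently,
$$\mathbf F=\mathbf J^\top(D-\check D)(I-\Pi)-\mathbf J^\top(I-\mathbf P)\check D\Pi+\mathbf J^\top\mathbf M_1D\eta\eta^\top/\|\eta\|^2 .$$
The first term has Frobenius norm at most $\|\eta-\check\eta\|$.

The squared norm of the second is at most $C(L/T)\|\mathbf J^\top(I-\mathbf P)\check D\mathbf Z_+\|_F^2$. Each column of $\mathbb E\check D\mathbf Z_+$ is zero or a column of $\mathbf B$, so $I-\mathbf P$ annihilates this mean. By Lemma 6.1(i), each of the $T$ rows of $\mathbf J^\top(I-\mathbf P)\check D\mathbf Z_+$ has bounded second moment. The squared norm is thus $O_p(L)$.

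For the third term, write $D\eta=(D-\check D)\eta+\check D(\eta-\check\eta)+\check D\check\eta$. The rows and columns of $\mathbf J^\top\mathbf M_1$ have norm at most one. Thus $\|\mathbf J^\top\mathbf M_1\operatorname{diag}(u)v\|\le\|u\|\|v\|$ for all $u,v$, and Lemma 6.1(i) gives $\|\mathbf J^\top\mathbf M_1\check D\check\eta\|=O_p(\sqrt T)$. Dividing by $\|\eta\|\ge\sqrt T$ and using (9) completes the proof of (10).

The differences $(U_j-Y_j)^\top$ are the rows of
$$\mathbf F(\mathbf E+\mathbf A+\mathbf 1\delta^\top)+\mathbf J^\top(I-\mathbf P)(\check\eta-\mathbf 1)\delta^\top+\mathbf J^\top(I-\mathbf P)\check D\mathbf A .$$
Since $T\|\delta\|^2=O(1)$, the first two terms have squared Frobenius norm $O_p(L)=o_p(\ell)$. For $\mathbf F\mathbf E$, this follows by conditioning on the factors. The fourth powers of their row norms therefore sum to $O_p(L^2)=o_p(T)$. The last term has squared Frobenius norm $o_p(\ell)$, and all its row norms are at most $\|\check D\mathbf A\|_F=o_p(1)$. Both remaining claims follow. ∎

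**Lemma 6.4.** *Let $\hat\Omega=T^{-1}\sum_jY_jY_j^\top$. Then*
$$\operatorname{tr}\hat\Omega=\operatorname{tr}\Omega_\ell-\frac{\ell L}T+o_p(\rho),\qquad \|\hat\Omega-\Omega_\ell\|_{\rm op}=o_p(\rho),$$
$$\|\hat\Omega\|_F^2=\|\Omega_\ell\|_F^2+\frac23\epsilon^2+o_p(\rho^2),\qquad \frac{\epsilon^2}T\sum_j(\|Y_j\|^2-1)^2=o_p(\rho^2).$$

*Proof.* **Step 1: detrending.** Let $\Theta_h$ shift a vector by $h$ places, either cyclically or with zero padding. For $|h|\le\ell$,
$$\|(I-\Theta_h)\mathbf P\|_F^2\le C\frac LT\|(I-\Theta_h)\mathbf B\|_F^2\le C\frac LT\Big\{T\Big(\frac{hL}T\Big)^2+|h|\Big\}=o(L).\tag{11}$$
Put $\mathbf K=\mathbf J\mathbf J^\top$. The matrix $\mathbf K/\ell$ is an average of such cyclic shifts, and $\mathbf P$ has rank $L$. Hence $\|\mathbf K\mathbf P-\ell\mathbf P\|_*=o(\ell L)$, and
$$(I-\mathbf P)\mathbf K(I-\mathbf P)=\mathbf K-\ell\mathbf P+\mathbf K_0,\qquad\|\mathbf K_0\|_*=o(\ell L).$$
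A singular value decomposition and Lemma 6.1(i) give $\mathbb E\|\mathbf X^\top\mathbf K_0\mathbf X\|_*=o(\ell L)$.

Next, $\mathbb E\mathbf X^\top\mathbf P\mathbf X=\sum_h\pi_h\Gamma_h$, where $\pi_h=\sum_tP_{t,t+h}$. Here $|\pi_h|\le L$, and (11) gives $\pi_h/L\to1$ for each fixed $h$. By Lemma 6.1(ii), this mean equals $L\Omega+o(L)$ in nuclear norm. By Lemma 6.1(iv), the fluctuation is $O_p(\sqrt L)$ in both trace and Frobenius norm. Since $\ell\sqrt L/T=o(\epsilon)$,
$$\hat\Omega=T^{-1}\mathbf X^\top\mathbf K\mathbf X-\frac{\ell L}T\Omega+\mathcal R,\qquad|\operatorname{tr}\mathcal R|+\|\mathcal R\|_F=o_p(\rho).\tag{12}$$
The middle term has trace $-\ell L/T$ and Frobenius norm $o(\rho)$.

**Step 2: finite dependence.** Define, without wrapping,
$$V_j=\ell^{-1/2}\sum_{t=j}^{j+\ell-1}X_t^{(\ell)},\qquad\Lambda=\mathbb EV_jV_j^\top,\qquad\Psi_j=V_jV_j^\top-\Lambda,\qquad\Delta=T^{-1}\sum_{j=1}^T\Psi_j .$$
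Fewer than $\ell$ circular blocks wrap, so Lemma 6.1(i) gives
$$\mathbb E\|T^{-1}\mathbf X^\top\mathbf K\mathbf X-\Lambda-\Delta\|_*+\|\Lambda-\Omega_\ell\|_*\le C(\ell^{-3}+\epsilon^2)=o(\rho).\tag{13}$$
In particular, $\|\Lambda\|_F\le C\rho$. The vectors $V_j$ have bounded eighth moments, and indices at least $2\ell$ apart involve disjoint innovations. Lemma 6.1(iii) gives $\operatorname{Var}\|V_1\|^2\le C(\rho^2+1/\ell)\le C\rho$. Together with (8), this yields
$$\operatorname{Var}(\operatorname{tr}\Delta)\le C\epsilon^2\rho=o(\rho^2),\qquad\operatorname{Var}\langle\Lambda,\Delta\rangle\le C\epsilon^2\rho^{8/3}=o(\rho^4).\tag{14}$$

By Lemma 6.1(iii) and (7),
$$\mathbb E\langle\Psi_j,\Psi_{j'}\rangle=\Big(1-\frac{|j-j'|}\ell\Big)_+^2(1+s^2)+O(1/\ell),$$
and the left side vanishes when $|j-j'|\ge2\ell$. Summation gives
$$\mathbb E\|\Delta\|_F^2=\tfrac23\epsilon^2(1+s^2)+o(\epsilon^2)=\tfrac23\epsilon^2+o(\rho^2).\tag{15}$$

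**Step 3: concentration.** For $n$ independent copies of $\Psi_1$, expanding the fourth power gives
$$\mathbb E\operatorname{tr}\Big(\sum_{a\le n}\Psi^{(a)}\Big)^4\le n\,\mathbb E\operatorname{tr}\Psi_1^4+3n^2\|\mathbb E\Psi_1^2\|_F^2 .$$
We have $0\preceq\mathbb E\Psi_1^2\preceq\mathbb E\|V_1\|^2V_1V_1^\top$. If $V'$ is an independent copy of $V_1$, it follows that
$$\|\mathbb E\Psi_1^2\|_F^2\le\mathbb E\|V_1\|^2\|V'\|^2\langle V_1,V'\rangle^2\le C\{\mathbb E\langle V_1,V'\rangle^2\}^{1/2}\le C\rho .$$
For $\mathcal I\subset\{1,\dots,T\}$, put $\Delta_{\mathcal I}=T^{-1}\sum_{j\in\mathcal I}\Psi_j$. Split $\mathcal I$ into residue classes modulo $2\ell$, each containing $O(\epsilon^{-2})$ independent terms. Minkowski's inequality for the Schatten 4-norm gives
$$\mathbb E\|\Delta_{\mathcal I}\|_{\rm op}^4\le\mathbb E\operatorname{tr}\Delta_{\mathcal I}^4\le C\epsilon^8(\epsilon^{-2}+\epsilon^{-4}\rho)\le C\epsilon^4\rho=o(\rho^4).\tag{16}$$

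Now divide the relevant innovations into $O(\epsilon^{-2})$ consecutive groups of length $\ell$. One group affects a set $\mathcal I$ of at most $3\ell$ indices, and $\mathbb E\|\Delta_{\mathcal I}\|_*^4\le C\epsilon^8$. The quantity $\|\Delta_{\mathcal I^c}\|_F^2$ does not depend on that group, and
$$\big|\|\Delta\|_F^2-\|\Delta_{\mathcal I^c}\|_F^2\big|\le2\|\Delta_{\mathcal I^c}\|_{\rm op}\|\Delta_{\mathcal I}\|_*+\|\Delta_{\mathcal I}\|_*^2 .$$
The Efron–Stein inequality and (16) give
$$\operatorname{Var}\|\Delta\|_F^2\le C\epsilon^{-2}(\epsilon^6\rho^{1/2}+\epsilon^8)=o(\rho^4).\tag{17}$$
Equations (12)–(17) prove the first three claims.

**Step 4: block norms.** We have $\|\mathbf P\iota_j\|^2\le C(L/T)\|\mathbf B^\top\iota_j\|^2\le C\ell L/T\to0$. Hence $\|Y_j-V_j\|_{L^4}\to0$ uniformly over blocks that do not wrap. Also, $\mathbb E(\|V_j\|^2-1)^2\le C\rho$, and all $Y_j$ have bounded eighth moments. The last expression in the lemma therefore has mean at most $\epsilon^2\{C\rho+o(1)\}=o(\rho^2)$. ∎

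The final lemma shows that the extra normal term in (1) raises upper quantiles even when the null law is skewed.

**Lemma 6.5.** *Let $W=\sum_{j\ge1}\nu_j(\zeta_j^2-1)+\tau\zeta_0$, where $\nu_j\ge0$, $\sum_j\nu_j^2<\infty$, and $\zeta,\zeta_0,\zeta_1,\dots$ are independent standard normals.*

*(i) For $c>0$ and $v\ge0$, $\mathbb P(W\ge c)\le\mathbb P(W+\sqrt v\,\zeta\ge c)$.*

*(ii) If $W$ is nondegenerate, then $\mathbb P(W>0)>0.1$.*

*Proof.* (i) For $t>0$, let $p_t$ be the smooth positive density of $W+\sqrt t\,\zeta$. Gamma and normal laws are self-decomposable, and this property is preserved by shifts, convolutions and weak limits. Every self-decomposable law on the line is unimodal (Yamazato, 1978), so $p_t$ is unimodal.

Differentiating the characteristic function and inverting gives
$$xp_t(x)=\sum_j\nu_j\{\mathbb Ep_t(x-2\nu_j\mathcal E)-p_t(x)\}-(t+\tau^2)p_t'(x),$$
where $\mathcal E$ is standard exponential. The series converges because $p_t'$ is bounded. At a maximizer of $p_t$, the right side is nonpositive. Thus the mode is at most zero, and $p_t'\le0$ on $[0,\infty)$. By the heat equation,
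$$\frac d{dt}\mathbb P(W+\sqrt t\,\zeta\ge c)=-\tfrac12p_t'(c)\ge0 .$$
Let $t\downarrow0$, noting that $W$ has no atom at $c$.

(ii) Scale so that $\operatorname{Var}W=1$. The characteristic function $\varphi$ then satisfies $|\varphi(u)|\le(1+2u^2)^{-1/4}$. Writing $m=\mathbb EW_+=\mathbb EW_-$, we obtain
$$m=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(u)}{u^2}\,du\ge\frac1\pi\int_0^\infty(1+2u^2)^{-5/4}\,du=\frac{\Gamma(3/4)}{2\sqrt{2\pi}\,\Gamma(5/4)}>0.269 .$$
Put $p=\mathbb P(W>0)$. By the proof of (i), the tail function of $W$ is convex on $(0,\infty)$. Given $W>0$, the law of $W$ is therefore a mixture of uniform laws on intervals $(0,a)$. This gives $\mathbb EW_+^2\ge4m^2/(3p)$. Since $\mathbb EW_-^2\ge m^2$, we have $1\ge m^2\{1+4/(3p)\}$. The right side exceeds $1.03$ if $p\le0.1$, a contradiction. ∎

### 6.2 Proof of Theorem 3.1

**Bootstrap moments.** Let $\Omega_B=T^{-1}\sum_jU_jU_j^\top$. Since $\sum_jU_j=0$,
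$$\mathbb E^*S^*=\operatorname{tr}\Omega_B,\qquad\operatorname{Var}^*S^*=2(1-k^{-1})\|\Omega_B\|_F^2+k^{-1}\operatorname{Var}^*\|U_{I_1}\|^2 .$$
Lemma 6.1(i) gives $T^{-1}\sum_j\|Y_j\|^8=O_p(1)$. Lemma 6.3 and Cauchy–Schwarz then give
$$\|\Omega_B-\hat\Omega\|_*=o_p(\epsilon),\qquad T^{-1}\sum_j(\|U_j\|^2-\|Y_j\|^2)^2=o_p(1).$$
Also, $k^{-1}\le2\epsilon^2$ and $\operatorname{tr}\Omega_\ell=1-\vartheta/\ell+O(\ell^{-3})$. Lemma 6.4 now proves (2).

**Bootstrap law.** We have $\sum_jY_j=0$, because $\mathbf P\mathbf 1=\mathbf 1$. Hence
$$\mathbb E^*\Big\|k^{-1/2}\sum_a(U_{I_a}-Y_{I_a})\Big\|^2=T^{-1}\sum_j\|U_j-Y_j\|^2=o_p(\epsilon^2).$$
Replacing $U_j$ by $Y_j$ thus changes $S^*$ by a term negligible relative to $\rho$.

Apply Lemma 6.2(i) conditionally, with $n=k$ and $y_a=Y_{I_a}$. Its conditions hold in probability by Lemma 6.4 and the bound $k\rho^{4/3}\ge c\epsilon^{-2/3}\to\infty$. This gives $S^*\simeq\|G_{\hat\Omega}\|^2$. Lemma 6.4 and Lemma 6.2(ii), with $v=4\epsilon^2/3$, yield (1).

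**Sampling law.** By Lemma 6.3,
$$S-T\|\delta\|^2=\|\xi\|^2+2\sqrt T\,\delta^\top\xi+o_p(\rho).$$
By (7), the cross term has variance at most $CT\|\delta\|^2(\|\Omega\|_{\rm op}+T^{-1})$. This is $o(\rho^2)$ in either stated case. It remains to show that $\|\xi\|^2\simeq\|G\|^2$.

Take $n=\lfloor T^{1/2}\rfloor$ and $m=\lfloor T^{1/4}\rfloor$. Replace $X_t$ by $X_t^{(m)}$ in $\xi$, and call the result $\xi'$. Then $\|\xi-\xi'\|_{L^2}=O(m^{-3})=o(\rho)$ and $\mathbb E\|\xi'\|^2=1+o(\rho)$.

Divide the first $n^2$ dates into $n$ segments of length $n$. Write $\xi'=\xi_1+\xi_0$, where $\xi_1$ contains the first $n-m$ dates of each segment. These $n$ pieces are i.i.d. The remainder $\xi_0$ consists of $n$ mutually independent pieces of length $m$ and at most $2n$ final dates. By (7),
$$\|\operatorname{Cov}\xi_1-\Omega\|_F=o(\rho),\qquad\|\operatorname{Cov}\xi_0\|_F\le C(ms/n+1/n)=o(\rho).$$
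Lemma 6.1(iii) shows that $2\langle\xi_1,\xi_0\rangle+\|\xi_0\|^2$ has variance $o(\rho^2)+O(1/T)=o(\rho^2)$. Therefore
$$\|\xi\|^2-1=\|\xi_1\|^2-\mathbb E\|\xi_1\|^2+o_p(\rho).$$
Write $\xi_1=n^{-1/2}\sum_ay_a$. By Lemma 6.1, $\mathbb E\|y_1\|^8\le C$ and $\operatorname{Var}\|y_1\|^2\le C(\rho^2+1/n)=o(n\rho^2)$. Moreover, $n\rho^{4/3}\ge cT^{1/18}\to\infty$. The two parts of Lemma 6.2, with $v=0$, prove (3). ∎

### 6.3 Proof of Theorem 3.2

Under (4), $1/\ell+\ell L/T=o(\epsilon)$. Hence $\rho\asymp\sigma$ and $\|\Omega_\ell-\Omega\|_*=o(\sigma)$. Put
$$W_T=(\|G\|^2-1)/\sigma,\qquad v_T=\lambda_T/(1+\lambda_T)=1-\operatorname{Var}W_T .$$
By Theorem 3.1 and Lemma 6.2(ii), the law of $(S-1)/\sigma$ is approximated by that of $W_T$. The conditional law of $(S^*-1)/\sigma$ is approximated by that of $W_T+\sqrt{v_T}\,\zeta$.

Every subsequence has a further subsequence along which $v_T\to v$ and the $j$th largest eigenvalue of $\Omega/\sigma$ converges to some $\nu_j$, for each $j$. Comparing cumulants shows that $W_T$ then converges to a variable $W$ as in Lemma 6.5, with $\tau^2=1-v-2\sum_j\nu_j^2$.

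The variable $W+\sqrt v\,\zeta$ has the same form and has variance one. Its law is continuous and its support is an interval. Thus $(c^*-1)/\sigma$ converges in probability to its $(1-\gamma)$-quantile $c$. Lemma 6.5(ii) gives $c>0$, and Lemma 6.5(i) gives
$$\mathbb P(S>c^*)\to\mathbb P(W\ge c)\le\mathbb P(W+\sqrt v\,\zeta\ge c)=\gamma .$$
The limit is $\gamma$ if $v=0$. It is zero if $v=1$, because then $W=0$. ∎

### 6.4 Proof of Theorem 3.3

(i) Here $\rho\asymp\sigma$. By (5), $(\|G\|^2-1)/(\sqrt2s)$ is asymptotically standard normal. Equations (2) and (3) give $\operatorname{Var}^*S^*/\sigma^2\to1$ in probability, and
$$S-\mathbb E^*S^*\simeq T\|\delta\|^2+(\|G\|^2-1)+b_T\sqrt{4\ell/(3T)} .$$
Now use $2s^2/\sigma^2=1/(1+\lambda_T)$ and $4\ell/(3T\sigma^2)=\lambda_T/(1+\lambda_T)$. This proves the claims for $Q$. By (1) and (5), the standardized bootstrap law is asymptotically standard normal. Hence $c^*=\mathbb E^*S^*+z\sigma+o_p(\sigma)$, and the quantile test has the same limits.

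(ii) The hypotheses give $s+\epsilon=o(\rho)$ and $\vartheta/\ell+\ell L/T\ge c\rho$. Thus $S-\mathbb E^*S^*\ge c\rho+o_p(\rho)$, while $\operatorname{Var}^*S^*=o_p(\rho^2)$. It follows that $Q\to\infty$ in probability. Chebyshev's inequality gives $c^*\le\mathbb E^*S^*+o_p(\rho)$, so the quantile test also rejects with probability tending to one. ∎

### 6.5 Proofs of the corollaries

For Corollary 3.1, minimize $z\sqrt{1+\lambda}-b\sqrt\lambda$ over $\lambda\ge0$. The minimum is $z$ if $b\le0$. If $0<b<z$, it is $\sqrt{z^2-b^2}$, attained at $\lambda=b^2/(z^2-b^2)$. If $b>z$, the infimum is $-\infty$.

When $\ell\sim c\,\ell_{\rm MSE}$, the condition $L=o(\ell)$ gives $L\sqrt{\ell/T}\to0$. The other term of $b_T$ tends to $(\sqrt3/2)\sqrt{2/(3c^3)}=(2c^3)^{-1/2}$.

For Corollary 3.2(i), we have $N_e=N$, and (5) holds whenever $N\to\infty$. If (4) fails, then $b_T\to b\in(0,\infty]$ along a subsequence. If $b<\infty$, choose $\lambda>0$ so small that $z\sqrt{1+\lambda}-b\sqrt\lambda<z$, take $N\sim3\lambda T/(2\ell)$, and apply (6). If $b=\infty$, take $N\sim T/\ell$ and apply Theorem 3.3(ii).

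For Corollary 3.2(ii), sufficiency of $\rho/s\to1$ follows from (2). If this condition fails, then along a subsequence either $\epsilon\ge c\rho$ or $\vartheta/\ell+\ell L/T\ge c\rho$. By (2), the variance is inconsistent in the first case, and the mean is inconsistent in the second. Finally, $\rho-s\ge T^{-1/3}$ always, and $\rho-s=O(T^{-1/3})$ when $\ell\asymp T^{1/3}$ and $L=o(\ell)$. ∎
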